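# Tight Discounted Regret for Stale Shampoo: The Roles of Refresh Period and Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo is usually run with *stale* preconditioners, whose inverse roots are recomputed once every $\mathbf f$ steps. For the inverse square root, Nam and Ahn (2026) bounded the discounted regret of this scheme. Their bound has a staleness term proportional to $\epsilon^{-2}$, where $\epsilon$ is the damping, and a logarithmic term with coefficient $rmn$ for $m\times n$ gradients of rank $r$. Under the same hypotheses we replace $\epsilon^{-2}$ by $\epsilon^{-1}$ and $rmn$ by $\sqrt{mn}$, and our bound stays finite as $\epsilon\to0$. It is one case of a formula valid for every root power $p\ge2$. We also prove a lower bound for every period between $4$ and the averaging window. On bounded domains the two bounds agree up to a factor depending only on $p$, except in a small-step regime where the regret is already linear in the window.

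## 1. Introduction

Shampoo (Gupta et al., 2018) preconditions a matrix gradient by inverse roots of two Kronecker factors. These roots are expensive, so implementations reuse them for many steps and add a damping term $\epsilon I$. This raises two questions: how much regret does the reuse cost, and how much damping does it require?

Nam and Ahn (2026, Theorem 5.4) gave an upper bound and used it to motivate their adaptive method FOAM. Their proof compares the stale and fresh preconditioners at each step through the Lipschitz constant of the inverse root. It therefore charges every step as if the gradient pointed in the most sensitive direction.

Gradients cannot keep doing this, because a direction that receives gradient mass is less sensitive after the next refresh. We instead bound the total mass that can fall on small eigenvalues of the stale factors. This turns out to give the true worst case.

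**Contributions.**

- We prove a discounted regret bound for all $p\ge2$ and all hyperparameters (Theorem 5.1). For $p=2$ it is never worse than the earlier bound by more than a constant, and it can be better by an unbounded factor (Corollary 5.2).
- We prove a lower bound that matches it jointly in step size, damping, period, discount, shape and rank, outside one explicit regime (Theorem 5.3).
- We derive the optimally tuned regret (Corollary 5.4). For a fixed shape, there is a threshold on $\mathbf f$ below which staleness is free at every damping. For large layers, refreshing *less* often can lower the worst-case regret polynomially.

## 2. Related Work

**Regret of Shampoo.** The analysis of Gupta et al. (2018) treats cumulative factors with $p=4$, refreshed at every step. Jiang et al. (2026, Appendix C) remove its rank factor, and Xie et al. (2025) give sharper bounds for a one-sided variant. For exponentially averaged factors, Li et al. (2026) study nonconvex convergence and Sarkar et al. (2026) study tracking error. These results do not quantify the effect of a refresh period.

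**Stale preconditioners.** Feinberg et al. (2023, Appendix G) express the cost of skipping AdaGrad refreshes as an additive error term. Eschenhagen et al. (2025) ask how approximation quality should enter Shampoo's regret. The closest work is Nam and Ahn (2026), who use the discounted regret of Ahn et al. (2024). We know of no earlier lower bound in their setting.

**Proof techniques.** Step 1 of our upper bound is the standard mirror descent inequality. Lemma C.3 builds on determinant doubling (Abbasi-Yadkori et al., 2011), its use to count bad batches (Wang et al., 2021), and inverse-power elliptical potentials (Carpentier et al., 2020). Our second lower-bound construction is in the spirit of the counterexamples of Reddi et al. (2018) and Orabona and Pál (2018), which also exploit a changing preconditioner.

## 3. Preliminary

**Notation.** We take $m\ge n\ge r\ge1$, transposing if necessary. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $x_+=\max(x,0)$. The symbols $\lesssim$ and $\asymp$ hide constants that are absolute unless a subscript says otherwise. For $\beta\in(0,1)$ and an integer period $\mathbf f\ge1$, the *window* and the *drift factor* are
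$$N=\frac1{1-\beta},\qquad \varphi=1-\beta^{\mathbf f}\le \frac{\mathbf f}{N}.$$

**Stale Shampoo.** Let $G_t$ be a subgradient of the loss $f_t$ at $W_t\in\mathbb R^{m\times n}$. Starting from $L_0=0$ and $R_0=0$, set
$$L_t=\beta L_{t-1}+(1-\beta)G_tG_t^\top,\qquad R_t=\beta R_{t-1}+(1-\beta)G_t^\top G_t .$$
The latest refresh time is $\tau(t)=1+\mathbf f\lfloor (t-1)/\mathbf f\rfloor$. The steps sharing a refresh time form a *phase*. Define
$$H_tX=(L_{\tau(t)}+\epsilon I)^{1/p}\,X\,(R_{\tau(t)}+\epsilon I)^{1/p},\qquad \|X\|_{H_t}^2=\langle X,H_tX\rangle .$$
On a closed convex set $\mathcal W\ni W_1$, the update is
$$W_{t+1}=\arg\min_{W\in\mathcal W}\ \eta\langle G_t,W\rangle+\tfrac12\|W-W_t\|_{H_t}^2 .\tag{1}$$
For $\mathcal W=\mathbb R^{m\times n}$ this is $W_{t+1}=W_t-\eta H_t^{-1}G_t$, the iteration analyzed in Appendix G of Nam and Ahn (2026).

## 4. Theoretical Objective: Worst-Case Discounted Regret

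For a comparator $W^\star\in\mathcal W$, let
$$\mathrm{DReg}_T=\sum_{t=1}^T\beta^{T-t}\big(f_t(W_t)-f_t(W^\star)\big).$$

**Assumption 4.1.** For all $t\le T$, the loss $f_t$ is convex, $\operatorname{rank}G_t\le r$, $\|G_t\|_2\le\Gamma$ and $\|W_t-W^\star\|_F\le D$.

In place of the gradient bound, Nam and Ahn assume a conditional mean of spectral norm at most $R$ and noise with spectral-norm tails $2e^{-u^2/(2\sigma^2)}$. A union bound then gives $\Gamma=R+\sigma\sqrt{2\log(2T/\delta)}$ with probability at least $1-\delta$. This is their $R_{\rm SG}$. Our upper bounds are pathwise, so they hold on that event.

Fix all numerical parameters. Let $\mathfrak R$ be the supremum of $\mathrm{DReg}_T$ over all domains and runs satisfying Assumption 4.1. Let $\mathfrak R_0\le\mathfrak R$ be the supremum over unconstrained runs. By Cauchy–Schwarz,
$$\mathfrak R\le ND\Gamma\sqrt r.\tag{2}$$
For $p=2$, $\beta\ge1/2$ and $T\ge N$, the bound of Nam and Ahn is, up to constants,
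$$\frac{D^2}{\eta}\Big(\epsilon+\Gamma^2\sqrt{1+\Gamma^2/\epsilon}\Big)+\eta N\,\frac{r\varphi\Gamma^4}{\epsilon^2}+\eta N\,rmn\log\Big(1+\frac{r\Gamma^2}{mn\epsilon}\Big).\tag{3}$$

## 5. Staleness Error and the Damping It Requires

### 5.1 Upper Bound

Define
$$J=\min\Big\{m,\ \frac1\varphi,\ 1+\frac{\Gamma^2}{\epsilon}\Big\},\qquad h(s)=\Big[\Big(\epsilon+\Gamma^2\big(\tfrac sm-\varphi\big)_+\Big)\Big(\epsilon+\Gamma^2\big(\tfrac sn-\varphi\big)_+\Big)\Big]^{1/p},$$
$$\mathcal A=\frac{D^2}{\eta}(\Gamma^2+\epsilon)^{2/p}J^{1-1/p},\qquad \mathcal B=\eta N\Gamma^2\int_0^r\frac{ds}{h(s)+(\eta\Gamma/D)\sqrt{1+s}} .$$

**Theorem 5.1 (Discounted regret bound).** Let $p\ge2$, $\eta,\epsilon>0$, $\beta\in(0,1)$ and $\mathbf f,T\ge1$. Under Assumption 4.1,
$$\mathrm{DReg}_T\le 7\mathcal A+620\,\mathcal B .$$

The proof is in Appendix D.

**Staleness as a shift.** If gradient mass $s\Gamma^2$ is spread evenly, the two factors have eigenvalues $s\Gamma^2/m$ and $s\Gamma^2/n$. The function $h(s)$ is the resulting preconditioner, with each eigenvalue lagging by $\varphi\Gamma^2$. This lag is the only way the period enters $\mathcal B$.

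**Corollary 5.2.** Let $p=2$ and $\bar\epsilon=\epsilon+\eta\Gamma/D$. Then
$$\mathrm{DReg}_T\lesssim\frac{D^2}{\eta}(\Gamma^2+\epsilon)\sqrt J+\underbrace{\eta N\,\frac{\min(m\varphi,r)\,\Gamma^2}{\bar\epsilon}}_{\text{staleness error}}+\eta N\sqrt{mn}\,\log\Big(1+\frac{r\Gamma^2}{\sqrt{mn}\,\bar\epsilon}\Big).\tag{4}$$
For all parameter values, the right side is at most a constant times (3).

**Small damping.** The staleness error in (4) is at most $m\mathbf f\min\{\eta\Gamma^2/\epsilon,\ D\Gamma\}$. As $\epsilon\to0$, all three terms of (3) diverge, while all three terms of (4) stay bounded. This uses the distance hypothesis, which (3) also assumes and which projection onto a bounded set enforces. It does not assert that unconstrained iterates stay bounded without damping.

### 5.2 Lower Bound

Let $\mathcal C=ND\Gamma\sqrt{\min(r,m/J)}$. Note that $\mathcal C\ge ND\Gamma$.

**Theorem 5.3 (Lower bound).** Let $p\ge2$, $4\le\mathbf f\le N$ and $T\ge33N$. There is $c_p>0$, depending only on $p$, such that
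$$\mathfrak R\ge c_p\big(\min\{\mathcal A,\mathcal C\}+\mathcal B\big).$$
Linear losses on a Frobenius ball suffice. If $\eta\Gamma\sqrt r\le D\epsilon^{2/p}$, so that no single step can be longer than $D$, the same bound holds for $\mathfrak R_0$.

The proof is in Appendix E.

**Where the bounds meet.** In the setting of Theorem 5.3, the two theorems and (2) give
$$\mathfrak R\asymp_p\min\{\mathcal A,\mathcal C\}+\mathcal B\qquad\text{whenever }\ \mathcal A\le\mathcal C\ \text{ or }\ rJ\le m.\tag{5}$$
The second condition always holds for $r=1$. If both conditions fail, then $\mathfrak R\ge c_pND\Gamma$, so the regret is already linear in the window.

### 5.3 Optimally Tuned Regret

**Corollary 5.4.** Let $p=2$, $\epsilon\le\Gamma^2$, $4\le\mathbf f\le N$ and $T\ge33N$.

(a) With $\Lambda=\log(2+\min\{N,\Gamma^2/\epsilon\})$,
$$\inf_\eta\mathfrak R\asymp_m D\Gamma\Big(\sqrt{N\Lambda}+\min\big\{\mathbf f,\ \Gamma\sqrt{\mathbf f/\epsilon}\big\}\Big).$$

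(b) If $r=1$ and $n\ge N$, then
$$\inf_\eta\mathfrak R\asymp D\Gamma\min\Big\{N,\ \Gamma\sqrt{N/\epsilon}\;\min\{N/\mathbf f,\ \Gamma^2/\epsilon\}^{1/4}\Big\}.$$

**A threshold for free staleness.** For a fixed shape, staleness costs only a constant factor exactly when $\mathbf f\lesssim\sqrt{N\Lambda}$ or $\epsilon\gtrsim\Gamma^2\mathbf f/(N\Lambda)$. For example, take $\mathbf f\asymp\sqrt N$ and $\epsilon=\Gamma^2/N$. The tuned regret has order $D\Gamma\sqrt{N\log N}$, whereas the best tuning of (3) gives $D\Gamma N^{3/2}$.

**Staleness can help.** In part (b), take $\epsilon=\Gamma^2/\sqrt N$. The tuned regret has order $D\Gamma N^{7/8}$ at $\mathbf f=4$ and $D\Gamma N^{3/4}$ at $\mathbf f=\lfloor N\rfloor$. In such a large layer the adversary never runs out of unused directions, and each refresh is one more change of metric to exploit.

## 6. Conclusion

Two quantities describe the worst-case discounted regret of stale Shampoo. The first, $\mathcal A$, is the cost of changing the preconditioner, and it falls as the period grows. The second, $\mathcal B$, is the cost of gradients that meet small eigenvalues, and it rises with the period. In the range covered by (5), neither can be improved by more than a constant.

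# Appendix

## A. Limitations and Future Work

- If $\mathcal A>\mathcal C$ and $rJ>m$, our upper and lower bounds may differ by a factor of order $\sqrt{rJ/m}$.
- The lower bound does not cover $\mathbf f\le3$ or $\mathbf f>N$. When $\eta\Gamma\sqrt r>D\epsilon^{2/p}$, it relies on projection.
- The constants are far from optimized, so the comparison with (3) concerns orders of growth.
- We treat convex losses with a fixed period and damping. Grafting and the adaptive rule of FOAM are not analyzed.

## B. Notation and Normalization

Replace $G_t$ by $G_t/\Gamma$, $\epsilon$ by $\epsilon/\Gamma^2$, and $W_t$ by $X_t=\Gamma^{4/p-1}(W_t-W^\star)/\eta$, rescaling $D$ and $\mathcal W$ accordingly. Update (1) keeps its form and $J$ is unchanged. The linearized regret, $\mathcal A$, $\mathcal B$ and $\mathcal C$ are all divided by $\eta\Gamma^{2-4/p}$. In Appendices C–E we therefore assume
$$\eta=\Gamma=1,\qquad W^\star=0.$$
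Then $0\preceq L_t,R_t\preceq I$. We write $q=1/p\le\frac12$ and $\omega_t=\beta^{T-t}$, and set
$$w(s)=\frac1{h(s)+\sqrt{1+s}/D},\qquad \mathcal I=\int_0^rw(s)\,ds .$$
Thus $\mathcal B=N\mathcal I$.

## C. Technical Lemmas

**Lemma C.1 (One step).** Given finitely many $h_i>0$ and $g_i\in\mathbb R$, let $\zeta(x)=\sum_{h_i\le x}g_i^2$. If $\sum_i y_i^2\le4D^2$, then
$$\sum_i\Big(g_iy_i-\tfrac12h_iy_i^2\Big)\le\frac52\int_0^\infty\min\{\zeta(x),D^2x^2\}\,\frac{dx}{x^2}.$$

*Proof.* Let $\mu=\sup\{x\ge0:\zeta(x)\ge D^2x^2\}$. Since $\zeta$ is bounded and nondecreasing, $\mu$ is finite and $\zeta(\mu)\ge D^2\mu^2$. The integral is at least
$$S=\int_\mu^\infty\zeta(x)\frac{dx}{x^2}=\sum_i\frac{g_i^2}{\max(h_i,\mu)},$$
and $S\ge D^2\mu$. Add $\frac\mu2(4D^2-\sum y_i^2)\ge0$ to the left side and maximize over each $y_i$. The result is $\frac12\sum g_i^2/(h_i+\mu)+2\mu D^2\le\frac52S$. ∎

**Lemma C.2 (Variation of the roots).** Let $\tau_1<\dots<\tau_{k_*}\le T$ be the refresh times and $A_k=L_{\tau_k}+\epsilon I$. Then
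$$\sum_{k\ge2}\omega_{\tau_k}\|A_k^q-A_{k-1}^q\|_2\le6J^{1-q}.$$
The same bound holds for the right factor.

*Proof.* Put $\gamma=1-\varphi$, so that $\omega_{\tau_k}\le\gamma^{k_*-k}$. We have $L_{\tau_k}=\gamma L_{\tau_{k-1}}+\Sigma_k$ with $0\preceq\Sigma_k\preceq\varphi I$. Hence $A_k\succeq\gamma A_{k-1}$ and $\|A_k-A_{k-1}\|_2\le\varphi$. For $u>0$ define
$$Q_k=u(A_k+uI)^{-1},\qquad v(u)=\sum_{k\ge2}\gamma^{k_*-k}\|Q_k-Q_{k-1}\|_2 .$$
The weights sum to at most $1/\varphi$. We bound $v(u)$ in three ways.

1. Since $0\preceq Q_k\preceq I$, we have $v(u)\le1/\varphi$.
2. The resolvent identity gives $\|Q_k-Q_{k-1}\|_2\le u\varphi/(u+\epsilon)^2$, so $v(u)\le1/(u+\epsilon)$.
3. Since $Q_{k-1}-\gamma Q_k\succeq0$,
$$\|Q_{k-1}-Q_k\|_2\le\operatorname{Tr}(Q_{k-1}-\gamma Q_k)+\varphi\le\operatorname{Tr}Q_{k-1}-\operatorname{Tr}Q_k+2m\varphi .$$
The traces lie in $[0,m]$ and the weights increase to $1$. Summation by parts gives $v(u)\le3m$.

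Thus $v(u)\le\min\{3J,1/u\}$. Now use
$$A_k^q=\frac{\sin\pi q}{\pi}\int_0^\infty(I-Q_k)\,u^{q-1}\,du .$$
The sum in the lemma is at most
$$q\int_0^\infty\min\{3J,1/u\}\,u^{q-1}du=\frac{(3J)^{1-q}}{1-q}\le6J^{1-q}.$$
The argument applies to the right factor because $n\le m$. ∎

**Lemma C.3 (Mass on small stale eigenvalues).** Let $\lambda\ge0$, $z>0$ and $\theta=\min\{1,z^{3/2}\}$. Let $P_t$ be the spectral projector of $L_{\tau(t)}$ for the interval $[0,\lambda]$. Then
$$\frac1N\sum_{t=1}^T\omega_t\min\{\|P_tG_t\|_F^2,z^2\}\le17m(\lambda+\theta\varphi).$$
The same bound holds for the right factor, with $n$ in place of $m$.

*Proof.* Put $c=\lambda+\theta\varphi$. The matrices
$$C_t=cI+\omega_tL_t=cI+\frac1N\sum_{s\le t}\omega_sG_sG_s^\top$$
increase in Loewner order from $C_0=cI$. Fix a phase with first step $\tau$, last step $\tau'\le T$ and projector $P$. Write $U=C_{\tau-1}$, $V=C_\tau$ and $Z=C_{\tau'}$.

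The weights $\omega_t/N$ of one phase sum to at most $\varphi$. Hence $Z-U\preceq\varphi I$, and the phase contributes at most
$$\min\{\operatorname{Tr}(P(Z-U)),\ \varphi z^2\}.$$
Call the phase *calm* if $S=V^{-1/2}(Z-V)V^{-1/2}\preceq I$.

*Calm phases.* The projector $P$ commutes with $V$, and $V\preceq2cI$ on its range. So $P\preceq4c^2V^{-2}$. Convexity of $X\mapsto\operatorname{Tr}X^{-1}$ gives
$$\operatorname{Tr}U^{-1}-\operatorname{Tr}V^{-1}\ge\operatorname{Tr}\big(V^{-2}(V-U)\big).$$
Calmness gives
$$V^{-1}-Z^{-1}=V^{-1/2}S(I+S)^{-1}V^{-1/2}\succeq\tfrac12V^{-1}(Z-V)V^{-1}.$$
Together these yield
$$\operatorname{Tr}(P(Z-U))\le8c^2(\operatorname{Tr}U^{-1}-\operatorname{Tr}Z^{-1}).$$
The quantity $\operatorname{Tr}C_t^{-1}$ decreases from $m/c$, so the calm phases contribute at most $8mc$ in total.

*Other phases.* If $z\ge1$, then $c\ge\varphi$ and every phase is calm. Suppose $z<1$. In a phase that is not calm, $S$ has a unit eigenvector $y$ with eigenvalue above $1$. The vector $v=V^{1/2}y$ satisfies
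$$vv^\top\preceq Z-V,\qquad v^\top V^{-1}v=1,\qquad \|v\|^2\le\varphi .$$
Let $\Psi(X)=\log\det X-\log\det(X+2\varphi I)$. It is an increasing function of each eigenvalue, so it is Loewner monotone. By the matrix determinant lemma,
$$\Psi(Z)-\Psi(U)\ge\Psi(V+vv^\top)-\Psi(V)\ge\log2-\log\tfrac32>\tfrac14 .$$
Since $-m\log(1+2/\theta)\le\Psi(C_t)\le0$, there are at most $4m\log(3/\theta)$ such phases. Together they contribute at most
$$4m\varphi\theta\cdot\sqrt z\log(3z^{-3/2})\le4m\varphi\theta\,(\log3+3/e)\le9m\varphi\theta .$$
Adding the two contributions proves the lemma. ∎

## D. Proof of the Discounted Regret Bound (Theorem 5.1)

**Step 1: Decomposition.** Let $Y_t=X_t-X_{t+1}$. The optimality condition for (1), tested at the comparator $0$, gives $\langle G_t,X_{t+1}\rangle\le\langle H_tY_t,X_{t+1}\rangle$. Redefine $X_{T+1}=0$. The inequality still holds at $t=T$, and now $\|Y_t\|_F\le2D$ for all $t\le T$. By convexity and the three-point identity,
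$$\mathrm{DReg}_T\le\underbrace{\frac12\sum_t\omega_t\big(\|X_t\|_{H_t}^2-\|X_{t+1}\|_{H_t}^2\big)}_{(a)}+\underbrace{\sum_t\omega_t\big(\langle G_t,Y_t\rangle-\tfrac12\|Y_t\|_{H_t}^2\big)}_{(b)} .$$

**Step 2: Bounding (a).** Summation by parts gives
$$2(a)=\omega_1\|X_1\|_{H_1}^2+\sum_{t=2}^T(\omega_t-\omega_{t-1})\|X_t\|_{H_t}^2+\sum_{t=2}^T\omega_{t-1}\langle X_t,(H_t-H_{t-1})X_t\rangle .$$
The first two parts total at most $(1+\epsilon)^{2q}D^2$. The operator $H_t$ changes only at refresh times. There, $\|H_t-H_{t-1}\|$ is at most $(1+\epsilon)^q$ times the sum of the spectral-norm changes of the two roots. By Lemma C.2, the last part is at most $12(1+\epsilon)^qJ^{1-q}D^2$. Since $J\ge1$, we get $(a)\le7\mathcal A$.

**Step 3: Reducing (b) to a distribution function.** Let $(\lambda_i,u_i)$ and $(\lambda'_j,v_j)$ be the eigenpairs of $L_{\tau(t)}$ and $R_{\tau(t)}$. In the orthonormal basis $u_iv_j^\top$, the operator $H_t$ is diagonal with entries $h_{ij}=[(\epsilon+\lambda_i)(\epsilon+\lambda'_j)]^q$. Put
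$$\zeta_t(x)=\sum_{h_{ij}\le x}(u_i^\top G_tv_j)^2,\qquad \nu(x)=\frac1N\sum_t\omega_t\min\{\zeta_t(x),D^2x^2\}.$$
Lemma C.1 gives
$$(b)\le\frac52N\int_0^\infty\nu(x)\,\frac{dx}{x^2}.$$
Also $\nu(x)\le\min\{r,D^2x^2\}$, since $\|G_t\|_F^2\le r$.

Let $h_\psi$ denote the function $h$ with $\psi$ in place of $\varphi$. Let $F_\psi(x)$ be the length of the possibly empty interval $\{s\ge0:h_\psi(s)\le x\}$. With $z=Dx$ and $\theta=\min\{1,z^{3/2}\}$, we claim that
$$\nu(x)\le34\,F_{\theta\varphi}(x).\tag{6}$$

Take any $s>F_{\theta\varphi}(x)$, so that $h_{\theta\varphi}(s)>x$. Every pair with $h_{ij}\le x$ then satisfies
$$\lambda_i<(s/m-\theta\varphi)_+\qquad\text{or}\qquad\lambda'_j<(s/n-\theta\varphi)_+ .$$
Pairs of the first kind exist only if $\lambda=s/m-\theta\varphi$ is positive. In that case their mass is at most $\|P_tG_t\|_F^2$, and Lemma C.3 bounds their contribution by $17s$. The same holds for pairs of the second kind. Since $\min\{\cdot,z^2\}$ is subadditive, $\nu(x)\le34s$. Letting $s$ decrease to $F_{\theta\varphi}(x)$ proves (6).

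**Step 4: The range $x\ge1/D$.** Here $\theta=1$, so $\nu\le34\chi$, where
$$\chi(x)=\min\{F_\varphi(x),\,r,\,D^2x^2\}.$$
This is the length of $\{s\in[0,r]:\max(h(s),\sqrt s/D)\le x\}$. By Fubini's theorem,
$$\int_{1/D}^\infty\chi(x)\frac{dx}{x^2}=\int_0^r\frac{ds}{\max\{h(s),\sqrt s/D,1/D\}}\le(1+\sqrt2)\,\mathcal I .\tag{7}$$

**Step 5: The range $x<1/D$.** We map this range onto the previous one. Since $2q\le1$,
$$h_{\theta\varphi}(\theta s)\ge\theta^{2q}h(s)\ge\theta h(s).$$
Hence $F_{\theta\varphi}(x)\le\theta F_\varphi(y)$, where $y=x/\theta=1/(D\sqrt z)>1/D$. Combining this with (6) and $\nu(x)\le z^2\le\theta$ gives
$$\nu(x)\le34\,\theta\min\{F_\varphi(y),1\}\le34\,\theta\chi(y).$$
Moreover $\theta x^{-2}dx=Dz^{-1/2}dz=2y^{-2}|dy|$. Therefore
$$\int_0^{1/D}\nu(x)\frac{dx}{x^2}\le68\int_{1/D}^\infty\chi(y)\frac{dy}{y^2}.$$
With (7), we obtain $(b)\le\frac52\cdot102(1+\sqrt2)N\mathcal I\le620\,\mathcal B$. ∎

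## E. Proof of the Lower Bound (Theorem 5.3)

Let $K=\lceil1/\varphi\rceil$. Since $\mathbf f\le N$, we have $\varphi\ge1-e^{-\mathbf f/N}\ge\mathbf f/(2N)$. Hence
$$1\le K\varphi\le2,\qquad N\le K\mathbf f\le4N .$$
Both constructions take place in the last $8K$ complete phases. These lie within the last $33N$ steps. As $\beta^N\ge1/4$, every discount or decay factor in this stretch is at least $\kappa=4^{-33}$.

The domain is $\{\|X\|_F\le D\}$, and the losses are $f_t(X)=\langle G_t,X\rangle$. The regret is then the learner's discounted loss. Gradients are zero at refresh steps and wherever they are not specified, so the preconditioner of a phase is determined by earlier phases.

Each gradient will have at most $r$ nonzero entries, of modulus at most $1$, in distinct rows and columns. Assumption 4.1 then holds, both factors stay diagonal, and $H_t$ multiplies entry $(i,j)$ by some $h_{ij}\ge\epsilon^{2q}$. By the Lagrange condition, projection multiplies that entry by $h_{ij}/(h_{ij}+\mu)$ for a common $\mu\ge0$.

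### E.1 Forcing $\mathcal B$

**Step 1: Slots.** For $0\le j<rK$, slot $j$ is the matrix position $(j\bmod m,\ j\bmod n)$, with indices counted from $0$. Give it the weight
$$y_j=\min\{w(2j\varphi),\ 4D^2/\mathcal I\}\le D .$$
Since $w(s)\le D/\sqrt s$, the set where $w>4D^2/\mathcal I$ lies in $[0,\mathcal I^2/(16D^2)]$. The integral of $w$ over that interval is at most $\mathcal I/2$. As $w$ is decreasing,
$$2\varphi\sum_jy_j\ge\int_0^r\min\{w(s),4D^2/\mathcal I\}\,ds\ge\mathcal I/2 .$$

**Step 2: Groups.** Scan the slots in order. Close a group as soon as it has $r$ slots, its weight reaches $\mathcal I$, or the slots run out. The slots of a group lie in distinct rows and columns. All but the last of them have total weight below $\mathcal I$, so each group satisfies $\sum y_j^2\le5D^2$.

Assign one phase to each of the first $2K$ groups, or to all groups if there are fewer. At most $K$ groups have $r$ slots. So if some group is left unassigned, at least $K$ assigned groups have weight at least $\mathcal I$. In either case, the assigned weight is at least $\mathcal I/(4\varphi)$.

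When slot $j$ is played, its row has been used in $\lfloor j/m\rfloor$ earlier phases. The corresponding entry of the stale left factor is at most
$$\varphi\lfloor j/m\rfloor\le(2j\varphi/m-\varphi)_+ .$$
The same holds for its column, with $n$ in place of $m$. Its preconditioner entry therefore satisfies $h_j\le h(2j\varphi)\le1/y_j$.

**Step 3: Playing a group.** Let $E$ be the indicator matrix of the group. Starting from $X=0$, play the following three gradients.

1. Play $-E$, at zero loss. The new point $X'$ is supported on the group, with entries in $[0,1/h_j]$. It maximizes $\langle E,X\rangle-\frac12\|X\|_{H_t}^2$ over the ball. Comparing with the feasible point whose entries are $y_j/3$ gives
$$\langle E,X'\rangle\ge\sum\big(y_j/3-h_jy_j^2/18\big)\ge\tfrac14\sum y_j .$$
2. Play $E$, at loss $\langle E,X'\rangle$. The new point $X''$ has entries in $[-1/h_j,0]$ on the group.
3. Play $H_tX''$, whose entries lie in $[-1,0]$. The loss is nonnegative, and the iterate returns to $0$.

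A phase has room for $\lfloor(\mathbf f-1)/3\rfloor\ge\mathbf f/6$ such triples. With $X_1=0$, we obtain
$$\mathrm{DReg}_T\ge\kappa\cdot\frac{\mathbf f}6\cdot\frac14\cdot\frac{\mathcal I}{4\varphi}\ge\frac{\kappa}{96}\,\mathcal B .$$

### E.2 Forcing $\min\{\mathcal A,\mathcal C\}$

The plan is to move the iterate outward while the preconditioner is small, enlarge the preconditioner, and then move the iterate back.

**Step 1: Parameters.** Set
$$\rho=\min\{r,\lfloor m/J\rfloor\},\quad d=\frac D{2\sqrt\rho},\quad \xi=\tfrac13(\kappa^2/16)^p,\quad M_0=\max\{1,\lfloor\xi J\rfloor\}.$$
For an integer $M\ge1$, let $\bar h_M=[(\epsilon+1/M)(\epsilon+1)]^q$ and $\alpha_M=M\bar h_M$. Then
$$\alpha_M\ge(1+\epsilon)^{2q}M^{1-q},\qquad \alpha_{M+1}\le2\alpha_M .$$
Let $M$ be the largest integer in $[1,M_0]$ with $\alpha_Md\le\xi N$, or $M=1$ if there is none. Put $d'=\min\{d,\xi N/\alpha_M\}$. Then $d'=d$ whenever $M\ge2$. In all cases,
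$$\min\{\alpha_{M_0}d,\ \xi N/2\}\le\alpha_Md'\le\xi N.\tag{8}$$

For $1\le i\le M$, let $E_i$ carry a $\rho\times\rho$ identity in the $i$-th block of $\rho$ rows and the first $\rho$ columns. This is possible because $M\rho\le J\rho\le m$.

In cycle $i$, the iterate is $xE_i$ and the gradient is $gE_i$. The loss is $\rho gx$. The update replaces $x$ by $x-g/\hat h$, clipped to $[-2d,2d]$. Here $\hat h=(a_ib)^q$, where $a_i$ and $b$ are the diagonal entries of the damped stale factors on these rows and columns.

**Step 2: Schedule.** Start at $X_1=dE_1$. Cycle $1$ consists of a *hold* stage and a *return* stage, each of $K$ phases. Every later cycle consists of an *out*, a *hold* and a *return* stage, each of $k=\lceil K/M\rceil$ phases.

Since $M\le J\le K$, we have $k\le2K/M$. So at most $8K$ phases are used, $k\varphi\le4/M$ and $k\mathbf f\ge N/M$. Let $\ell$ be the number of non-refresh steps in a stage.

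- *Out.* Play $g=-\hat hd'/\ell$ at each such step. This moves $x$ from $0$ to $d'=d$.
- *Hold.* Play pairs of steps that begin and end at $x=d$. If $1/\hat h\le d$, play $-1$ and then $1$. Otherwise play $1$, reaching some $x'\in[d-1/\hat h,0]$, and then play $-\hat h(d-x')\in[-1,0]$.
- *Return.* Play $g=\hat hd'/\ell$ at each such step. This moves $x$ from $d$ to $d-d'$.

Every hold pair has nonnegative discounted loss. In the first case this is because $\omega_t$ increases. In the second case both losses are nonnegative.

**Step 3: Admissibility.** We show by induction on time that $|g|\le6\xi<1$ in the out and return stages.

- In cycle $1$, $\hat h\le(1+\epsilon)^{2q}\le\alpha_M$ and $\ell\ge3N/4$.
- In later cycles, $a_i\le\epsilon+3k\varphi\le\epsilon+12/M$ and $b\le\epsilon+1$. Hence $\hat h\le4\bar h_M$, while $\ell\ge3N/(4M)$.

In both cases $|g|\le6\alpha_Md'/N\le6\xi$ by (8).

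**Step 4: Loss of an out stage.** Such a stage occurs only if $2\le M\le\xi J$. Then $J\le1+1/\epsilon$ implies $\epsilon\le2/J\le2\xi/M$. The rows of block $i$ are unused before the stage, so throughout it
$$a_i\le\epsilon+36\xi^2k\varphi\le3\xi/M .$$
Hence $\hat h\le(3\xi)^q\bar h_M=\frac{\kappa^2}{16}\bar h_M$. The discounted loss of the stage is at least $-\frac{\kappa^2}{16}\rho\bar h_Mdd'$.

**Step 5: Loss of a return stage.** Each hold phase contains at least $\lfloor(\mathbf f-1)/2\rfloor\ge\mathbf f/4$ gradients with $|g|=1$. During the return stage of cycle $i$, the first hold stage therefore ensures $b\ge\epsilon+\kappa/4$. The hold stage of cycle $i$ ensures $a_i\ge\epsilon+\kappa/(4M)$. Thus $\hat h\ge\frac\kappa4\bar h_M$.

The positions $x$ in this stage are nonnegative and average at least $d/2$. Its discounted loss is therefore at least $\frac{\kappa^2}8\rho\bar h_Mdd'$.

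**Step 6: Total.** Summing over the $M$ cycles and using (8),
$$\mathrm{DReg}_T\ge\frac{\kappa^2}{16}\,\rho d\,\alpha_Md'\ge\frac{\kappa^2}{64}\min\big\{\alpha_{M_0}D^2,\ \xi ND\sqrt\rho\big\}.$$
Since $M_0\ge\xi J/2$ and $\rho\ge\frac12\min(r,m/J)$, the right side is at least $\frac{\kappa^2\xi}{128}\min\{\mathcal A,\mathcal C\}$.

### E.3 Combining the Constructions

The better of the two constructions gives the theorem with $c_p=\kappa^2\xi/256$.

After normalization, the condition on $\eta$ reads $\sqrt r\,\epsilon^{-2q}\le D$. Suppose it holds. In E.1, every unprojected point has at most $r$ nonzero entries, each of modulus at most $\epsilon^{-2q}$, so it lies in the ball. In E.2, we have $1/\hat h\le2d$, so clipping never occurs. Both runs are then also runs of the unconstrained algorithm. ∎

## F. Proofs of the Corollaries

**Proof of Corollary 5.2.** Split the integral in $\mathcal B$ at $\min\{2m\varphi,r\}$. On the first part, the denominator is at least $\bar\epsilon$. For $s\ge2m\varphi$, Cauchy–Schwarz gives
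$$h(s)\ge\sqrt{\Big(\epsilon+\frac{\Gamma^2s}{2m}\Big)\Big(\epsilon+\frac{\Gamma^2s}{2n}\Big)}\ge\epsilon+\frac{\Gamma^2s}{2\sqrt{mn}} .$$
Integrating yields (4).

To compare (4) with (3), put $x=r\Gamma^2/(mn\epsilon)$.

- The first term of (4) is at most twice the first term of (3), because $J\le1+\Gamma^2/\epsilon$.
- The third term is at most $\eta N\sqrt{mn}\log(1+\sqrt{mn}\,x)\le\eta Nmn\log(1+x)$.
- If $x\ge1$, the second term is at most $\eta Nm\varphi\Gamma^2/\epsilon\le\eta Nr\varphi\Gamma^4/\epsilon^2$. If $x<1$, it is at most $\eta Nmnx\le2\eta Nmn\log(1+x)$. ∎

**Proof of Corollary 5.4.** Rescale so that $D=\Gamma=1$, leaving $\eta$ free. Recall that $N\varphi\asymp\mathbf f$.

(a) All constants here may depend on $m$. By (2) and the two theorems, $\mathfrak R\asymp\min\{1/\eta,N\}+\mathcal B$. Moreover $\mathcal B\asymp b_1(\eta)+b_2(\eta)$, where
$$b_1(\eta)=\frac{\eta\,\mathbf f}{\epsilon+\eta},\qquad b_2(\eta)=\eta N\log\Big(1+\frac1{\epsilon+\eta}\Big).$$
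The upper estimate comes from the preceding proof. The lower estimate follows from $h=\epsilon$ on $[0,\varphi]$ and $h(s)\le\epsilon+s$ on $[0,1]$.

Both $b_1$ and $b_2$ increase with $\eta$. Direct substitution shows that $b_i(\eta_i)\asymp1/\eta_i$ at
$$1/\eta_1=\min\{\mathbf f,\sqrt{\mathbf f/\epsilon}\},\qquad 1/\eta_2=\sqrt{N\Lambda}.$$
Both values are $O(N)$. Considering $\eta\le\eta_i$ and $\eta\ge\eta_i$ separately gives $\mathfrak R\gtrsim1/\eta_i$ for every $\eta$. The choice $\eta=\min\{\eta_1,\eta_2\}$ gives the matching upper bound.

(b) Here $n\varphi\ge1$, so $h=\epsilon$ on $[0,1]$ and $J\asymp\min\{N/\mathbf f,1/\epsilon\}$. By (5),
$$\mathfrak R\asymp\min\Big\{\frac{\sqrt J}\eta,N\Big\}+\frac{N\eta}{\epsilon+\eta}\asymp\min\Big\{N,\ \frac{\sqrt J}\eta+\frac{N\eta}\epsilon\Big\}.$$
Minimizing over $\eta$ gives $\min\{N,\ J^{1/4}\sqrt{N/\epsilon}\}$ up to a constant. ∎
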